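\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Dn}{\mathscr{D}_n}
\newcommand{\pa}{\mathscr{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{How Many Rules Does a Stable Rule Set Need?}}
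\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interpretable rule set should be short, accurate, and stable, in the sense that two independent samples yield nearly the same rules. We determine how many rules it takes to guarantee accuracy and stability together. Without stability, $O(1/\eps)$ rules achieve excess Brier risk $\eps$. With stability, and for $\eps$ below a threshold that we compute exactly, the minimax number of rules is
\[
r\,\big(1/\eps+A^2/\eps^2\big),
\]
capped at the number of available rules and up to a factor $\log^2p$. Here $p$ is the dimension, $r$ bounds the total correlation of the discretized inputs, and $A$ bounds the approximation error. Over all distributions the answer is $p/\eps^2$, with the same qualifications, so no short list is both stable and accurate. The lower bound holds for every algorithm and every sample size. The upper bound is attained, from a sample of size polylogarithmic in $p$, by a convex program in which each rule has a fixed random priority. Algorithms that treat the variables symmetrically, such as SIRUS, need of the order of $(r/\eps)^d$ rules of depth $d$, and this order is optimal among them for well-specified models.
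\end{abstract}

\section{Introduction}

Forests and neural networks predict well, but an engineer who must change the settings of a production line cannot read them. A common substitute is a rule set, which averages a few statements of the form ``if these conditions hold, predict this value, and otherwise predict that one''. The engineer acts on the rules themselves. It therefore matters that a second batch of data would have produced the same rules, and agreement of the predictions is not enough.

Building on \citet{yu2013}, \citet{sirus} proposed three minimal requirements for an interpretable model: simplicity, stability, and predictivity. They measured stability by the Dice--S{\o}rensen overlap between the lists obtained from two independent samples. They also introduced SIRUS, which retains the rules that occur most often in a random forest, and proved that its overlap tends to one for a fixed distribution. Their theorem gives no sample size and no bound on the prediction error. It leaves open the question raised by their definition: can the three requirements be guaranteed together, and with how many rules?

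We answer this question. The deciding quantity is the redundancy of the inputs, measured by their total correlation \citep{watanabe} after discretization at the quantiles. It is zero for independent inputs and can be as large as a multiple of the dimension $p$. Suppose that it is at most $r$, where $1\le r\le p$, and, for this illustration, that the regression function is an average of arbitrarily many rules of depth $d$. For a small excess risk $\eps$ and any fixed level of stability in $(0,1)$, the number of rules required is as follows.
\begin{center}
\fbox{\begin{tabular}{ll}
\textbf{Requirement} & \textbf{Number of rules} (capped at order $p^d$)\\[0.4em]
accuracy alone & $O(1/\eps)$\\[0.3em]
accuracy and stability & $r/\eps$, up to a factor $\log^2p$\\[0.3em]
the same, with a symmetric algorithm & $\Theta\big((r/\eps)^d\big)$
\end{tabular}}
\end{center}
The first line is Maurey's classical bound \citep{pisier}, and the other two are proved here. The second says that stability multiplies that bound by the total correlation. More data cannot remove this factor, and deeper rules do not raise it. The third applies to every method that ignores the order of the columns, as random forests do. When $d\ge2$, such methods can be polynomially worse than the optimum.

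Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:algo} defines rule algorithms and the estimator used for the upper bounds. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

RuleFit \citep{rulefit} and Node harvest \citep{nodeharvest} fit sparse combinations of the nodes of a tree ensemble. SIRUS \citep{sirus} and its regression version \citep{sirusreg} made stability a design goal, and both come with an asymptotic guarantee for a fixed distribution. MOSS \citep{moss} computes, on a given dataset, the Pareto frontier between accuracy and stability objectives for sparse rule sets. To our knowledge, the minimax version of this trade-off has not been determined, even for rules of depth one.

It has long been observed that redundant variables make simple models unstable \citep{breiman}. \citet{xu} show that algorithms which discard redundant features are not uniformly stable, and \citet{caraker} prove an impossibility result for feature rankings under collinearity. These results do not say how large a stable model must be. \citet{adrian} obtain assumption-free leave-one-out stability of model selection by allowing several models to be returned. \citet{chakraborty} derive minimax rates when the influence of single observations on an estimate is constrained. We constrain the agreement between the representations learned from independent samples, and the cost appears in the size of the model.

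Agreement across independent samples is also the subject of replicability, where the two runs share their random bits \citep{ilps}. Without shared bits, topological arguments limit the probability that two runs return the same hypothesis \citep{cmy,dixon,ccmy}, or classifiers with similar predictions \citep{hopkins}. These are the closest precedents for our lower bound, and Lemma~\ref{lem:brouwer} is a variant of their fixed-point argument. In our convex problem, accurate predictions agree automatically, so the obstruction concerns only the choice of rules.

Our risk criterion is that of convex aggregation \citep{tsybakov}. The estimator combines an $\ell_\nu$ penalty with $\nu$ close to one \citep{koltchinskii} and exponential perturbations in the manner of \citet{kalai}. The randomized Lasso of \citet{stabsel} also perturbs a penalty, but draws the perturbation again for each fit. Fixing one draw that works for all inputs is in the spirit of \citet{newman}. Our main new tool, Lemma~\ref{lem:ties}, is proved by combining the sampling argument behind margin bounds \citep{schapire} with a PAC-Bayesian change of measure \citep{catoni}.

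\section{Priority Rule Set Algorithm}\label{sec:algo}

We observe $\Dn=\{(\bX_1,Y_1),\dots,(\bX_n,Y_n)\}$, made of independent copies of $(\bX,Y)\in\mathbb R^p\times\{0,1\}$, and we estimate $\eta(\mathbf x)=\P(Y=1\mid\bX=\mathbf x)$. The depth $d\ge1$ and the even number of quantiles $q\ge2$ are fixed, and $p\ge2d$. (The defaults of SIRUS are $d=2$ and $q=10$.) The letter $C$ denotes constants that depend only on $d$ and $q$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the $L^2$ norm and inner product with respect to a test observation, the sample being held fixed.

\paragraph{Rule generation.}
We use the paths of \citet{sirus}. Let $\hat q^{(j)}_{n,\ell}$ be the order statistic of rank $\lceil n\ell/q\rceil$ of the $j$-th variable, for $1\le\ell<q$. A path $\pa$ is a set of at most $d$ triplets $(j,\ell,s)$, where $s$ chooses between the conditions $x^{(j)}<\hat q^{(j)}_{n,\ell}$ and $x^{(j)}\ge\hat q^{(j)}_{n,\ell}$. The conjunction of these conditions is a hyperrectangle $\hat H_n(\pa)$, and $\var(\pa)$ is the set of variables involved. The set $\Pi$ of all paths includes the empty path, whose hyperrectangle is $\mathbb R^p$. We have $2p<|\Pi|\le(2pq)^d$.

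\paragraph{Rule aggregation.}
A \emph{rule algorithm} is any measurable, possibly randomized, map from $\Dn$ to a probability vector $\hat w$ on $\Pi$ and responses $\hat y_\pa^{+},\hat y_\pa^{-}\in[0,1]$. Its prediction is
\begin{equation}\label{eq:model}
\hat\eta=\sum_{\pa\in\Pi}\hat w_\pa\Big(\hat y^{+}_\pa\,\one_{\hat H_n(\pa)}+\hat y^{-}_\pa\,\big(1-\one_{\hat H_n(\pa)}\big)\Big).
\end{equation}
The rules \emph{returned} are those with $\hat w_\pa>0$. The algorithm has \emph{length} $k$ if it never returns more than $k$ rules. SIRUS is a rule algorithm with equal weights on the rules that it returns.

\paragraph{Rule selection.}
Let $\hat\bZ(\mathbf x)\in\mathcal Z=\{0,\dots,q-1\}^p$ have coordinates $\#\{\ell:x^{(j)}\ge\hat q^{(j)}_{n,\ell}\}$. Each path gives two \emph{elementary rules}, $\one_{\hat H_n(\pa)}$ and $1-\one_{\hat H_n(\pa)}$, and both are nonrandom functions of $\hat\bZ$. Call these functions $g_1,\dots,g_N:\mathcal Z\to\{0,1\}$, where $N=2|\Pi|$. They include the constants $0$ and $1$. For a probability vector $v\in\mathbb R^N$, put $f_v=\sum_iv_ig_i$. Our estimator is Algorithm~\ref{alg}.

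\begin{algorithm}[ht]
\caption{Priority rule set}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} accuracy $\eps\in(0,1)$, priorities $b\in[0,\infty)^N$.
\STATE Set $\nu=1+1/\log N$ and $\lambda=\eps/\big(4(1+\max_ib_i)\big)$.
\STATE Compute the probability vector $\hat v$ that minimizes
\begin{equation}\label{eq:program}
\frac1{2n}\sum_{t=1}^n\big(Y_t-f_v(\hat\bZ(\bX_t))\big)^2+\lambda\sum_{i=1}^N\Big(\frac{v_i^\nu}{\nu}-b_iv_i\Big).
\end{equation}
\STATE Return $\hat\eta=f_{\hat v}(\hat\bZ)$, merging the two elementary rules of each path.
\end{algorithmic}
\end{algorithm}

The objective is strictly convex. We use two choices of $b$. \emph{Exponential priorities} are independent standard exponential variables, drawn once and then treated as constants of the algorithm. \emph{Depth priorities} are $b_i=3(d-|\var(\pa_i)|)$, where $\pa_i$ is the path of $g_i$. In both cases, the resulting algorithm is deterministic.

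\paragraph{Stability.}
Run a rule algorithm on independent samples $\Dn$ and $\Dn'$, with independent internal randomness, and let $\hat w$ and $\hat w'$ be the resulting weights. Its stability is
\[
\hat S_n=\sum_{\pa\in\Pi}\min(\hat w_\pa,\hat w'_\pa)=1-\tfrac12\|\hat w-\hat w'\|_1.
\]
This is the weighted Dice--S{\o}rensen index. The weights are needed because rules of negligible weight could otherwise inflate the overlap at no cost. For equally weighted lists of the same size, $\hat S_n$ equals the index $D$ used by \citet{sirus}. For equally weighted lists of any sizes, $D/2\le\hat S_n\le D$.

\section{Theoretical Analysis of Stability}\label{sec:theory}

\paragraph{Theoretical quantities.}
Let $H^\star(\pa)$ and $\bZ$ be the versions of $\hat H_n(\pa)$ and $\hat\bZ(\bX)$ built from the population quantiles. Let $\mathcal F$ be the set of functions \eqref{eq:model} with $H^\star$ in place of $\hat H_n$ and any number of rules. Equivalently, $\mathcal F$ is the set of all $f_v(\bZ)$. The approximation error and the excess Brier risk are
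\[
\alpha=\min_{f\in\mathcal F}\|f-\eta\|\le\tfrac12,
\qquad
\mathcal E=\E\|\hat\eta-\eta\|^2-\alpha^2 .
\]
When the marginals of $\bX$ are continuous, those of $\bZ$ are uniform. The total correlation of $\bZ$ is then its Kullback--Leibler divergence from the uniform law $U$ on $\mathcal Z$:
\[
\TC=\KL(\P_{\bZ}\,\|\,U)\in[0,\,p\log q].
\]
For $r\ge1$ and $A\in[0,1/2]$, let $\mathcal M(r,A)$ be the class of distributions that satisfy:
\begin{enumerate}
\item[(A1)] each $X^{(j)}$ has a continuous distribution function;
\item[(A2)] $\TC\le r$;
\item[(A3)] $\alpha\le A$.
\end{enumerate}
Assumptions (A2) and (A3) hold automatically when $r=p\log q$ and $A=1/2$.

\paragraph{Optimal number of rules.}
For $\eps\in(0,1)$ and $\sigma\in[0,1)$, let $k_n^\star$ be the smallest length of a rule algorithm such that
\begin{equation}\label{eq:goal}
\mathcal E\le\eps\quad\text{and}\quad\E\hat S_n\ge\sigma\qquad\text{for every distribution in }\mathcal M(r,A),
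\end{equation}
with $k_n^\star=\infty$ if there is none. Define
\[
K=r\Big(\frac1\eps+\frac{A^2}{\eps^2}\Big),
\qquad
\eps^\star=\max_{0\le a\le A}\Big\{\Big((1-\sigma)a+\frac\sigma2\Big)^2-a^2\Big\}\ \ge\ \frac{\sigma^2}4 .
\]

\begin{theorem}\label{thm:main}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] If $r\le p$ and $\eps\le\eps^\star-\delta$, then for every $n\ge1$,
\[
k_n^\star\ge c\,\min\{p^d,\,K\},
\]
where $c>0$ depends only on $d$, $\sigma$ and $\delta$.
\item[(b)] If $n\ge C\dfrac{\log^4p}{(1-\sigma)^2\eps^2}\log\dfrac{p}{(1-\sigma)\eps}$, then
\[
k_n^\star\le C\,\min\{p^d,\ K\log^2p,\ K^d\}.
\]
\item[(c)] If $\eps\ge\eps^\star+\delta$, then $k_n^\star\le2+1/(2\delta)$ for all large enough $n$.
\end{enumerate}
\end{theorem}

Part (c) uses a trivial device: give weight $\sigma$ to a constant rule, and the remaining weight to an unstable list. With $\sigma=0$, it recovers Maurey's bound. Part (a) shows that lists of $o(r)$ rules cannot improve on this device by any fixed amount. Below the threshold $\eps^\star$, parts (a) and (b) match up to $\log^2p$, and up to constants when $d=1$. In this range, for large $n$, the optimal length stays bounded as $p$ grows if and only if $r$ does. The bound in (b) does not depend on $\sigma$, so stability close to one needs only more data.

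\begin{corollary}\label{cor}
Over all distributions that satisfy (A1), the threshold is
\[
\eps^\star=\frac{\sigma}{4(2-\sigma)}.
\]
For $\eps\le\eps^\star-\delta$ and $n$ as in Theorem~\ref{thm:main}(b),
\[
c\min\Big\{p^d,\frac p{\eps^2}\Big\}\le k_n^\star\le C\min\Big\{p^d,\frac{p\log^2p}{\eps^2}\Big\}.
\]
\end{corollary}

For example, an algorithm that returns $o(p)$ rules and always has stability $0.8$ has worst-case excess risk at least $1/6-o(1)$. The constant prediction $1/2$ never has excess risk above $1/4$.

\paragraph{Guarantees for the priority rule set.}
Algorithm~\ref{alg} does not need to know $r$, $A$ or $\sigma$. It is accurate and stable under (A1) alone, and its size adapts to the distribution.

\begin{theorem}\label{thm:algo}
For every law $Q$ on $\mathcal Z$, there is a set $\mathcal B_Q\subset[0,2\log N]^N$ that contains the exponential priorities with probability at least $1-2/N$ and has the following property. Run Algorithm~\ref{alg} with any $b\in\mathcal B_Q$, or with the depth priorities. Let $\eps,\rho,\delta\in(0,1)$ and $n\ge C(\rho\eps)^{-2}\log^4(p)\log(p/\delta)$. Under any distribution that satisfies (A1), with probability at least $1-\delta$, we have $\hat S_n\ge1-\rho$, both runs satisfy $\|\hat\eta-\eta\|^2\le\alpha^2+\eps$, and both return at most
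\begin{align}
&C\big(1+\KL(\P_\bZ\|Q)\big)\Big(\frac1\eps+\frac{\alpha^2}{\eps^2}\Big)\log^2p&&\text{rules if }b\in\mathcal B_Q,\label{eq:len1}\\
&C\Big[(1+\TC)\Big(\frac1\eps+\frac{\alpha^2}{\eps^2}\Big)\Big]^d&&\text{rules with depth priorities.}\label{eq:len2}
\end{align}
\end{theorem}

The choice $Q=U$ gives the total correlation in \eqref{eq:len1}. The choice $Q=\P_\bZ$ removes it. Hence, for each fixed distribution, most priority vectors give a short, stable and accurate list, whereas by Corollary~\ref{cor} no vector does so for all distributions.

\paragraph{Competitors.}
Call an algorithm \emph{symmetric} if permuting the columns of the data changes the law of its output only by the same permutation of the variable indices. SIRUS is symmetric when ties are broken at random, whatever its threshold, subsample size and number of trees. Let $k_n^{\rm sym}$ be the analogue of $k_n^\star$ for symmetric algorithms.

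\begin{theorem}\label{thm:sym}
Let $0<\sigma<1$ and $\eps\le\sigma^2/(4^{d+2}d)$. For every $n\ge1$,
\[
k_n^{\rm sym}\ge c\,\min\{p,\ r/\eps\}^d,
\]
where $c>0$ depends only on $d$ and $\sigma$. If $A^2\le\eps$ and $n$ is as in Theorem~\ref{thm:main}(b), then also $k_n^{\rm sym}\le C\min\{p,\ r/\eps\}^d$.
\end{theorem}

At a fixed small $\eps$ and with $r=p$, a symmetric algorithm must therefore be prepared to return a constant fraction of all paths, while $O(p\log^2p)$ rules are enough with exponential priorities.

Decision trees and ordered rule lists are not naturally written as \eqref{eq:model}, and one may prefer another loss. A weaker obstruction holds regardless of these choices.

\begin{proposition}\label{prop}
Let $n\ge1$, and let a possibly randomized procedure map $\Dn$ to a set of at most $k$ variables. There are a distribution satisfying (A1) and a set of variables $I$ such that:
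\begin{enumerate}
\item[(i)] $Y=\one\{X^{(j)}\ge0\}$ almost surely for some $j\in I$;
\item[(ii)] $(X^{(j)})_{j\notin I}$ is independent of $\big(Y,(X^{(j)})_{j\in I}\big)$;
\item[(iii)] two independent runs share a variable of $I$ with probability at most $k^2/(p-1)$.
\end{enumerate}
\end{proposition}

When $k\ll\sqrt p$, one rule predicts perfectly, and yet with high probability every variable common to the two runs is pure noise.

\paragraph{Scope.}
The lower bounds use only the set of variables of each rule. They remain true if the algorithm chooses arbitrary cut points and rules on the same variables are counted as equal. Theorems~\ref{thm:main}(a) and~\ref{thm:sym} also hold under the density assumption of \citet{sirus}; see Appendix~\ref{app:sym}. For the upper bounds, unequal weights can be replaced by repetitions. Indeed, averaging $M$ independent draws from a weighted list of $k$ rules adds at most $1/(4M)$ to the risk, and changes the weights by at most $\sqrt{k/M}$ in expected $\ell_1$ norm.

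\paragraph{Proofs.}
Theorem~\ref{thm:main}(a) and Proposition~\ref{prop} are proved in Appendix~\ref{app:lower}, Theorems~\ref{thm:algo} and~\ref{thm:main}(c) in Appendix~\ref{app:upper}, and Theorem~\ref{thm:sym} in Appendix~\ref{app:sym}. We outline the two main arguments and then derive the remaining statements.

\begin{proof}[Sketch of proof of Theorems~\ref{thm:main}(a) and~\ref{thm:algo}]
With total correlation $r$, we can give each of about $r/\gamma^2$ interactions a freely chosen correlation in $[0,\gamma]$ with a hidden sign. Brouwer's theorem provides a choice under which the interactions that the algorithm often selects have correlation zero, while most others have correlation $\gamma$. A stable algorithm spends a fixed share of its weight on rules that it often selects, so it loses about $\gamma^2+A\gamma$.

For the upper bound, strong convexity gives stability, and the smallness of $\lambda$ gives accuracy. A rule is returned only if its priority plus its rescaled correlation with the residual is nearly maximal. For one residual, the probability of $k$ near-ties is exponentially small in $k$. Every residual can be summarized by about $(\alpha^2+\eps)/\lambda^2$ draws of $\bZ$, each of which costs $O(1+\KL(\P_\bZ\|Q))$ nats to describe. The total description length bounds the number of near-ties for all distributions at once.
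\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Theorem~\ref{thm:algo} with $Q=U$, accuracy $\eps/2$, $\rho=(1-\sigma)/2$ and $\delta=(1-\sigma)\eps/2$. The set $\mathcal B_U$ is not empty because $N>2$. On $\mathcal M(r,A)$, the bounds \eqref{eq:len1} and \eqref{eq:len2} are at most $CK\log^2p$ and $CK^d$. Whenever the output is longer than the relevant bound, replace it by the constant $1/2$. This does not happen on the event of Theorem~\ref{thm:algo}, so $\mathcal E\le\eps/2+\delta\le\eps$ and $\E\hat S_n\ge1-\rho-\delta\ge\sigma$. Finally, no algorithm returns more than $|\Pi|\le Cp^d$ rules.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The class is $\mathcal M(p\log q,1/2)$, and it contains $\mathcal M(p,1/2)$. For both classes, $K$ is of order $p/\eps^2$. The concave quadratic that defines $\eps^\star$ is maximal at $a=(1-\sigma)/(2(2-\sigma))$, where it equals $\sigma/(4(2-\sigma))$.
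\end{proof}

\section{Conclusion}\label{sec:conclusion}

Simplicity, stability and predictivity can be guaranteed together when the total correlation of the inputs is small. In the minimax sense, the number of rules must grow in proportion to it, and reaching this rate with interactions requires treating equivalent variables unequally.

Several questions remain. For $d\ge2$, we have not closed the gap of $\log^2p$ in Theorem~\ref{thm:main}, nor found the order of $k_n^{\rm sym}$ when $A^2\gg\eps$. Total correlation also counts dependence among irrelevant variables, so finer quantities may govern smaller classes of distributions. We have not optimized the sample size or the constants, and the practical performance of Algorithm~\ref{alg} is untested.

\appendix

\section{Proof of Theorem~\ref{thm:main}(a) and Proposition~\ref{prop}}\label{app:lower}

All our hard distributions have inputs $X^{(j)}=\xi_j|G_j|$. The vector $\xi\in\{-1,1\}^p$ has uniform marginals, and the $G_j$ are independent standard normal variables, independent of $\xi$ and of all hidden variables. Each $X^{(j)}$ is then standard normal, and its median $0$ is one of its $q$-quantiles. The channel from $\xi$ to $\bZ$ maps the uniform law to $U$, so data processing gives
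\begin{equation}\label{eq:tc}
\TC\le\KL(\xi):=\KL\big(\text{law of }\xi\,\|\,\text{uniform law}\big).
\end{equation}
Write $\chi_S=\prod_{j\in S}\xi_j$. If a hyperrectangle $H$ constrains only the variables in $S$, then
\begin{equation}\label{eq:box}
\E[\one_H(\bX)\mid\xi]=\prod_{j\in S}\phi_j(\xi_j),\qquad\phi_j:\{-1,1\}\to[0,1].
\end{equation}
This is a linear combination of the $\chi_{S'}$ with $S'\subset S$, and the coefficient of $\chi_S$ is at most $2^{-|S|}$ in absolute value.

Each construction has a hidden uniform sign $W$ and specifies $\mu=\P(Y=1\mid\bX,W)$. Since $\eta=\E[\mu\mid\bX]$, every $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:mu}
\alpha\le\|f-\mu\|,\qquad\mathcal E\ge\E\|\hat\eta-\mu\|^2-\|f-\mu\|^2 .
\end{equation}
We need three lemmas, which are proved in Appendix~\ref{app:lowerlemmas}.

\begin{lemma}\label{lem:brouwer}
Let $J$ be a finite set, and let $(\P_\theta)_{\theta\in[0,1]^J}$ be laws of $(\bX,Y)$, continuous in total variation. Let a randomized procedure map $\Dn$ to a set $\hat J\subset J$ with $|\hat J|\le k$. For every $\beta>0$, there is $\theta$ such that $\P_\theta(j\in\hat J)\le\beta$ whenever $\theta_j>0$, and $\#\{j:\theta_j<1\}\le k/\beta$.
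\end{lemma}

\begin{lemma}\label{lem:rare}
If every path in $I\subset\Pi$ is returned with probability at most $\beta$, then the total weight $\hat w(I)$ satisfies $\E\hat w(I)\le1-\E\hat S_n+\beta$.
\end{lemma}

\begin{lemma}\label{lem:plant}
Let $0<\gamma\le(d3^d)^{-1}$, $1\le r\le p$ and $r/\gamma^2\le p^d$. There is a family $J$ of $T\ge c_d\,r/\gamma^2$ sets of $d$ variables, with $c_d>0$ depending only on $d$, and there are laws of $(W,\xi)$, continuous in $\theta\in[0,1]^J$, with uniform marginals and $\KL(\xi)\le r$, such that
\[
\E[W\chi_S]=\gamma\theta_S\ \text{ for }S\in J,\qquad\E[W\chi_S]=0\ \text{ for }S\notin J,\ |S|\le d.
\]
If $d=1$, we also have $|\E\xi_i\xi_j|\le9\gamma^2$ for distinct $\{i\},\{j\}\in J$.
\end{lemma}

In the next two subsections, we fix an algorithm of length $k$ that satisfies \eqref{eq:goal}. We write $\bar\theta$ for the average of the coordinates of $\theta$.

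\subsection{Proof of Theorem~\ref{thm:main}(a) for a fixed accuracy}\label{app:fixed}

Let $m=\lfloor r\rfloor$ and $\beta=\sqrt{dk/m}$. We show that
\begin{equation}\label{eq:threshold}
\eps\ge\eps^\star-\tfrac32\beta .
\end{equation}
Let $a$ attain the maximum that defines $\eps^\star$, and put $\kappa=1-2a$. For $\theta\in[0,1]^m$, extended by zeros to the other coordinates, let the $\xi_j$ be independent given $W$, with means $\kappa\theta_jW$. Then $\KL(\xi)\le m\log2\le r$. Define
\[
f=\frac1m\sum_{j=1}^m\one\{X^{(j)}\ge0\}\in\mathcal F,\qquad
\mu=f+\frac a{a+\beta}\big(\one_{W=1}-f\big).
\]
Apply Lemma~\ref{lem:brouwer} to the set of at most $dk$ variables in $\{1,\dots,m\}$ used by the returned rules, and fix the resulting $\theta$. Then $\bar\theta\ge1-\beta$. Given $W$, the variable $\one_{W=1}-f$ has mean $W(1-\kappa\bar\theta)/2$ and variance at most $1/(4m)\le\beta^2/4$. Hence $\|\one_{W=1}-f\|\le a+\beta$, which gives
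\[
\|\mu-f\|\le a,\qquad\|\mu-\one_{W=1}\|\le\beta .
\]
By \eqref{eq:tc} and \eqref{eq:mu}, this distribution belongs to $\mathcal M(r,A)$. Moreover, $\ip W\mu\ge1/2-\beta$.

Let $I$ be the set of paths that use a variable with $\theta_j>0$. Each of them is returned with probability at most $\beta$, so $\E\hat w(I)\le1-\sigma+\beta$ by Lemma~\ref{lem:rare}. Rules outside $I$ are independent of $W$. For the others, we claim that every hyperrectangle satisfies $|\ip W{\one_H}|\le\kappa/2$. By \eqref{eq:box},
\[
2\ip W{\one_H}=\prod_j\E[\phi_j\mid W=1]-\prod_j\E[\phi_j\mid W=-1].
\]
This expression is affine in each of $\phi_j(1)$, $\phi_j(-1)$ and $\theta_j$, so it suffices to bound it when all of them lie in $\{0,1\}$. Put $x=(1+\kappa)/2$ and $y=1-x$. The $j$-th factors of the two products are then equal, or they are $(x,y)$ or $(y,x)$. After removing common factors, which are at most one, the absolute difference is $0$ or
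\[
x^t-y^t\le(x-y)(x+y)^{t-1}=\kappa\qquad\text{for some }t\ge1.
\]
This proves the claim, and therefore $\ip W{\hat\eta}\le\kappa\hat w(I)/2$.

Set $z=(1-\sigma)a+\sigma/2\le1/2$. We obtain
\[
\E\ip W{\mu-\hat\eta}\ge\tfrac12-\beta-\tfrac\kappa2(1-\sigma+\beta)\ge z-\tfrac32\beta .
\]
The Cauchy--Schwarz and Jensen inequalities give $\E\|\hat\eta-\mu\|^2\ge(z-\frac32\beta)_+^2\ge z^2-\frac32\beta$. Since $\eps^\star=z^2-a^2$, inequality \eqref{eq:threshold} follows from \eqref{eq:mu}. In particular,
\begin{equation}\label{eq:linear}
\eps\le\eps^\star-\delta\quad\Longrightarrow\quad k\ge\frac{2\delta^2}{9d}\,r .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a) for every accuracy}

The assumption $\eps\le\eps^\star-\delta$ forces $\sigma>0$. Let $\eps_0\le\sigma^2/8$ be a small constant that depends only on $d$ and $\sigma$. If $\eps\ge\eps_0$, then $K\le2r/\eps_0^2$ and \eqref{eq:linear} is enough. If $\eps<\eps_0$ and $K>p^d$, increase $\eps$ until $K=p^d$ or $\eps=\eps_0$. This preserves both \eqref{eq:goal} and $\min\{p^d,K\}$, and in the second case \eqref{eq:linear} applies with $\delta=\sigma^2/8$. We may thus assume that $\eps\le\eps_0$ and $K\le p^d$.

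Put
\[
\Delta_0=\frac{3\eps}{\sqrt{\eps+A^2}}\le3\sqrt{\eps_0},\qquad\gamma=\frac{2^{d+1}\Delta_0}\sigma,
\qquad\text{so that}\qquad\frac r{\gamma^2}=\frac{\sigma^2K}{9\cdot4^{d+1}}\le p^d .
\]
For $\eps_0$ small enough, Lemma~\ref{lem:plant} applies. It suffices to prove that $k>\sigma^2T/16$. Suppose otherwise, so that $\beta=\sqrt{k/T}\le\sigma/4$. Define
\[
f=\frac12+\frac{2^{-d}}T\sum_{S\in J}\chi_S,\qquad
\mu=f+\frac A2\,W\,\one\big\{|f-\tfrac12|\le\tfrac14\big\}\in[0,1].
\]
To see that $f\in\mathcal F$, consider the $2^d$ orthants $H$ in the variables of $S$. Take the rule $\one_H$ if $\chi_S=1$ on $H$, and the rule $1-\one_H$ otherwise. The average of these rules is $1/2+2^{-d}\chi_S$. By \eqref{eq:tc} and \eqref{eq:mu}, all the resulting distributions lie in $\mathcal M(r,A)$.

Apply Lemma~\ref{lem:brouwer} to the family of sets $\var(\pa)\in J$ of the returned paths, and fix the resulting $\theta$. Let $I$ consist of the paths with $\var(\pa)\in J$ and $\theta_{\var(\pa)}>0$. Then $\bar\theta\ge1-\beta$, and Lemma~\ref{lem:rare} gives $\E\hat w(I)\le1-\sigma+\beta$. By \eqref{eq:box} and Lemma~\ref{lem:plant}, the inner product of a rule with $W$ is zero outside $I$ and at most $2^{-d}\gamma$ in $I$. Hence $\Delta=\ip W{f-\hat\eta}$ satisfies
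\[
\E\Delta\ge2^{-d}\gamma\big(\bar\theta-\E\hat w(I)\big)\ge2^{-d}\gamma(\sigma-2\beta)\ge\Delta_0 .
\]

Let $\omega=\P(|f-\frac12|>\frac14)$. If $d\ge2$, then $\omega=0$. If $d=1$, Markov's inequality gives $\omega\le4(1/T+9\gamma^2)\le(4/c_1+36)\gamma^2$, which is at most $\Delta_0/2$ for $\eps_0$ small enough. Since $|f-\hat\eta|\le1$,
\[
\|\hat\eta-\mu\|^2-\|f-\mu\|^2=\|\hat\eta-f\|^2+2\ip{\mu-f}{f-\hat\eta}\ge\Delta^2+A(\Delta-\omega).
\]
Taking expectations and using \eqref{eq:mu}, we find
\[
\mathcal E\ge\Delta_0^2+\frac{A\Delta_0}2\ge\frac{3\eps}2\Big(\frac\eps{\eps+A^2}+\frac{A^2}{\eps+A^2}\Big)>\eps .
\]
This contradicts \eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop}}

Use the inputs of Appendix~\ref{app:fixed} with $m=p$ and $\kappa=1$, and set $Y=\one_{W=1}$. Apply Lemma~\ref{lem:brouwer} with $\beta=k/(p-1)$, and let $I=\{j:\theta_j>0\}$. At most $p-1$ coordinates of $\theta$ are below one, which gives (i). Property (ii) holds by construction. The probability in (iii) is at most $\sum_{j\in I}\P(j\in\hat J)^2\le\beta k$. \qed

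\subsection{Proofs of intermediate lemmas}\label{app:lowerlemmas}

\begin{proof}[Proof of Lemma~\ref{lem:brouwer}]
The functions $\pi_j(\theta)=\P_\theta(j\in\hat J)$ are continuous because $n$ is finite, and their sum is at most $k$. By Brouwer's theorem, the map
\[
\theta\mapsto\Big(\min\big\{1,\,(\theta_j+\beta-\pi_j(\theta))_+\big\}\Big)_{j\in J}
\]
has a fixed point in $[0,1]^J$. At this point, $\pi_j>\beta$ forces $\theta_j=0$, and $\theta_j<1$ forces $\pi_j\ge\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
We have $\hat S_n\le1-\hat w(I)+\sum_{\pa\in I}\hat w_\pa\one\{\hat w'_\pa>0\}$. The two runs are independent, so the last sum has expectation at most $\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
We start with two duality facts.

First, there is a pair $(W,V)\in\{-1,1\}\times[-1,1]$ with $\E V=0$ and
\begin{equation}\label{eq:moments}
\E[WV^t]=\tfrac1d\,\one_{t=1},\qquad0\le t\le d .
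\end{equation}
Indeed, Bernstein's inequality states that $|g'(0)|\le d\sup_{[-1,1]}|g|$ for polynomials of degree at most $d$. By the Hahn--Banach and Riesz theorems, $g\mapsto g'(0)/d$ is represented by a signed measure on $[-1,1]$ of total variation at most one. Use its positive part for the event $W=1$ and its negative part for $W=-1$, and split the remaining mass equally between $(1,0)$ and $(-1,0)$. This gives \eqref{eq:moments}. Multiplying both coordinates by one independent uniform sign preserves \eqref{eq:moments} and centers $V$.

Second, if $g$ is a polynomial of degree at most $d-1$ on a uniform Boolean cube, there is a function $\psi$ with the same Fourier coefficients up to degree $d-1$ and with $\|\psi\|_\infty\le3^d\|g\|_2$. Indeed, every polynomial $h$ of that degree satisfies Bonami's inequality $\|h\|_4\le3^{(d-1)/2}\|h\|_2$ \citep[Chapter~9]{odonnell}, and hence $\|h\|_2\le3^{d-1}\|h\|_1$ by H\"older's inequality. The functional $h\mapsto\E[gh]$ therefore extends to $L^1$ with norm at most $3^d\|g\|_2$, and $\psi$ represents this extension.

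Now let $\kappa=d3^d\gamma\le1$, and define the positive integers
\[
D=\min\Big\{\lfloor\kappa^{-2}\rfloor,\binom{\lceil p/2\rceil}{d-1}\Big\},\qquad
L=\min\Big\{\Big\lfloor\frac p2\Big\rfloor,\Big\lfloor\frac r{\kappa^2D}\Big\rfloor\Big\}.
\]
Call the first $L$ variables children and the others parents. Choose a family $\mathcal S$ of $D$ sets of $d-1$ parents, and let $J=\{\{i\}\cup S:i\le L,\ S\in\mathcal S\}$, so that $T=LD$. If $L=\lfloor r/(\kappa^2D)\rfloor$, then $T\ge r/(2\kappa^2)$. Otherwise $L\ge p/3$, and $T$ is at least a constant depending on $d$ times $\min\{p/\gamma^2,p^d\}\ge r/\gamma^2$.

Suppose first that $\theta\in\{0,1\}^J$. For each child $i$, apply the second fact to the polynomial $d\gamma\sum_{S\in\mathcal S}\theta_{\{i\}\cup S}\chi_S$. This gives a function $\psi_i$ of the parents with $|\psi_i|\le\kappa\sqrt D\le1$. Let the parent signs be independent, uniform, and independent of $(W,V)$. Given these variables, let the child signs be independent with means $V\psi_i$. All marginals are uniform because $\E V=0$. If $|S|\le d$ and $S_0$ is the set of children in $S$, then
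\[
\E[W\chi_S]=\E\big[WV^{|S_0|}\big]\;\E\Big[\chi_{S\setminus S_0}\prod_{i\in S_0}\psi_i\Big].
\]
By \eqref{eq:moments}, this vanishes unless $S_0=\{i\}$. In that case it is $1/d$ times a Fourier coefficient of $\psi_i$ of degree at most $d-1$, which is the required value. A sign of mean $s$ has divergence at most $s^2$ from a uniform sign. Convexity and the chain rule thus give $\KL(\xi)\le L\kappa^2D\le r$. If $d=1$, then $D=1$ and $|\E\xi_i\xi_j|\le\kappa^2=9\gamma^2$ for distinct children.

For general $\theta$, mix these laws over a random vertex of $\{0,1\}^J$ whose coordinates are independent with means $\theta_S$. The mixture is continuous in $\theta$, and all the properties persist by linearity or convexity.
\end{proof}

\section{Proof of Theorems~\ref{thm:algo} and~\ref{thm:main}(c)}\label{app:upper}

We use three lemmas, proved in Appendix~\ref{app:upperlemmas}. The first collects the consequences of optimality in \eqref{eq:program}. The other two count the rules that can be returned.

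\begin{lemma}\label{lem:opt}
Under (A1), there is a random variable $\Gamma_n\ge0$, with $\P\big(\Gamma_n>C\sqrt{\log(p/\delta)/n}\big)\le\delta$ for all $\delta\in(0,1)$, such that the following holds almost surely. Let $\hat v$ minimize \eqref{eq:program} for some $\lambda\ge0$ and $b\in[0,\infty)^N$, and let $h(\bZ)=\E[Y\mid\bZ]-f_{\hat v}(\bZ)$.
\begin{enumerate}
\item[(i)] Both $\|h\|^2$ and $\|f_{\hat v}(\hat\bZ)-\eta\|^2$ are at most $\alpha^2+2\lambda(1+\max_ib_i)+6\Gamma_n$.
\item[(ii)] If $\lambda>0$, there is a nonrandom $v^\star$ with $\|\hat v-v^\star\|_1\le e\,\Gamma_n\log(N)/\lambda$.
\item[(iii)] If $\lambda>0$ and $u_i=b_i+\ip h{g_i}/\lambda$, then $\hat v_i>0$ implies $u_i\ge\max_{i'}u_{i'}-1-2\Gamma_n/\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ties}
Let $Q$ be a law on $\mathcal Z$, and let $b_1,\dots,b_N$ be independent standard exponential variables. With probability at least $1-2/N$, we have $\max_ib_i\le2\log N$ and the following holds simultaneously for all laws $P$ on $\mathcal Z$, all $h:\mathcal Z\to[-1,1]$ and all $\lambda\in(0,1]$. With $u_i=b_i+\E_P[hg_i]/\lambda$,
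\[
\#\Big\{i:u_i\ge\max_{i'}u_{i'}-2\Big\}\le C_0\Big[\big(1+\KL(P\|Q)\big)\Big(\frac1\lambda+\frac{\E_Ph^2}{\lambda^2}\Big)+\log N\Big],
\]
where $C_0$ is an absolute constant.
\end{lemma}

For $\mathbf a\in\mathcal Z$, let $\mathsf e_{\mathbf a}(z)=\exp(2\pi\mathrm i\,\mathbf a\cdot z/q)$ and $\supp(\mathbf a)=\{j:a_j\ne0\}$. These characters form an orthonormal basis of $L^2(U)$. The next lemma is an entropy version of the level-$t$ inequalities of \citet[Chapter~9]{odonnell}.

\begin{lemma}\label{lem:count}
Let $P$ be a law on $\mathcal Z$, $h:\mathcal Z\to\mathbb C$, $\tau>0$, and let $t\ge1$ be an integer. The number of $\mathbf a$ with $|\supp(\mathbf a)|=t$ and $|\E_P[h\,\mathsf e_{\mathbf a}]|\ge\tau$ is at most
\[
\Big(4eq\,\big(1+\KL(P\|U)\big)\,\E_P|h|^2/\tau^2\Big)^t .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:algo}}

Let $\mathcal B_Q$ be the event of Lemma~\ref{lem:ties}. For both choices of priorities, $\eps/(C\log p)\le\lambda\le\eps/4$. The condition on $n$ thus ensures that, with probability at least $1-\delta$, both samples satisfy
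\[
\Gamma_n\le\frac{\rho\lambda}{3\log N}\le\frac\lambda3\le\frac\eps{12}.
\]
We work on this event. By Lemma~\ref{lem:opt}(i), $\|\hat\eta-\eta\|^2$ and $\|h\|^2$ are at most $\alpha^2+\eps$. By (ii), both minimizers are within $\ell_1$ distance $\rho$ of $v^\star$. Merging elementary rules does not increase $\ell_1$ distances, so $\hat S_n\ge1-\rho$. By (iii),
\begin{equation}\label{eq:active}
\hat v_i>0\quad\Longrightarrow\quad u_i\ge\max_{i'}u_{i'}-2 .
\end{equation}

\paragraph{Case 1: $b\in\mathcal B_Q$.}
Lemma~\ref{lem:ties} holds for all $h$ simultaneously, so it applies to our data-dependent $h$ with $P=\P_\bZ$. Together with \eqref{eq:active} and the bounds on $\lambda$ and $\|h\|$, it gives \eqref{eq:len1}.

\paragraph{Case 2: depth priorities.}
Here $\lambda=\eps/(4(1+3d))$. Call $\mathbf a$ \emph{heavy} if $|\E[h\,\mathsf e_{\mathbf a}(\bZ)]|\ge\tau:=\lambda q^{-d}$, the sample being fixed. Suppose that $\hat v_i>0$, let $S=\var(\pa_i)$, and take $j\in S$. By \eqref{eq:active}, $\ip h{g_i}\ge\ip h{g_{i'}}+\lambda$ for every elementary rule $g_{i'}$ with fewer variables.

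Let $\bar g$ be the uniform average of $g_i$ over the coordinate $j$. It is a convex combination of a constant elementary rule and of the rule obtained from $g_i$ by deleting the conditions on $j$. Hence $\ip h{g_i-\bar g}\ge\lambda$. The function $g_i-\bar g$ is a combination of at most $q^d$ characters with $j\in\supp(\mathbf a)\subset S$, and its coefficients have modulus at most one. One of these characters is therefore heavy. It follows that $S$ is a union of supports of heavy characters.

We can thus write $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_l=S$, where each step takes the union with a heavy support. Let $K_0=4eq(1+\TC)(\alpha^2+\eps)/\tau^2\ge1$. Given $S_s$ and the number $t$ of new variables at the next step, there are at most $q^d$ choices for the restriction $\mathbf a_0$ of $\mathbf a$ to $S_s$. For each of them, Lemma~\ref{lem:count} applied to $h\,\mathsf e_{\mathbf a_0}$ leaves at most $K_0^t$ choices for the rest of $\mathbf a$. The numbers $t$ add up to at most $d$, so there are at most $2^dq^{d^2}K_0^d$ possible sets $S$. Each carries at most $(2dq)^d$ paths, which gives \eqref{eq:len2}. \qed

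\subsection{Proof of Theorem~\ref{thm:main}(c)}

Let $\hat v$ minimize \eqref{eq:program} with $\lambda=0$. Draw $k_0=\lceil1/(2\delta)\rceil$ elementary rules independently from $\hat v$, and give each the weight $(1-\sigma)/k_0$. Give the remaining weight $\sigma$ to the empty path with response $1/2$. Then $\hat S_n\ge\sigma$, and the length is at most $k_0+1\le2+1/(2\delta)$. Given $\Dn$, the bias--variance decomposition, the bound $\|\frac12-\eta\|\le\frac12$ and Lemma~\ref{lem:opt}(i) show that the mean of $\|\hat\eta-\eta\|^2$ is at most
\[
\Big((1-\sigma)\sqrt{\alpha^2+6\Gamma_n}+\frac\sigma2\Big)^2+\frac1{4k_0}
\le\alpha^2+\eps^\star+6\Gamma_n+\sqrt{6\Gamma_n}+\frac\delta2 .
\]
Since $\E\Gamma_n\to0$ uniformly over the class, $\mathcal E\le\eps^\star+\delta$ for large $n$. \qed

\subsection{Proofs of intermediate lemmas}\label{app:upperlemmas}

We use the Donsker--Varadhan inequality $\E_PF\le\KL(P\|Q)+\log\E_Qe^F$.

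\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $\hat R(v)$ be the first term of \eqref{eq:program}, and let $R(v)=\frac12\E(Y-f_v(\bZ))^2$. On the simplex,
\[
-\partial_iR(v)=\sum_{i'}v_{i'}\,\E\big[(Y-g_{i'}(\bZ))\,g_i(\bZ)\big].
\]
Let $\Xi_n$ be the largest among the uniform deviations of the $p$ marginal empirical distribution functions and the deviations of the $N^2$ empirical means of $(Y-g_{i'}(\bZ))g_i(\bZ)$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} and Hoeffding's inequality give
\[
\P(\Xi_n>x)\le2pe^{-2nx^2}+2N^2e^{-nx^2/2}.
\]
Almost surely there are no ties in the sample. The interval between an empirical quantile and its population version then has mass at most $\Xi_n+1/n$, under both the empirical and the true law. An elementary rule involves at most $d$ cuts. Hence $\Gamma_n=(4d+1)(\Xi_n+1/n)$ has the required tail, and every probability vector $v$ satisfies
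\begin{equation}\label{eq:dev}
\|\nabla\hat R(v)-\nabla R(v)\|_\infty\le\Gamma_n,\qquad\|f_v(\hat\bZ)-f_v(\bZ)\|_{L^1}\le\Gamma_n .
\end{equation}
Let $\Phi(v)=\sum_iv_i^\nu/\nu$, whose partial derivatives lie in $[0,1]$. Optimality means that
\begin{equation}\label{eq:kkt}
\big(\nabla\hat R(\hat v)+\lambda\nabla\Phi(\hat v)-\lambda b\big)\cdot(v-\hat v)\ge0\qquad\text{for every probability vector }v.
\end{equation}

(i) Let $v^\circ$ minimize $R$ on the simplex. By convexity, \eqref{eq:dev} and \eqref{eq:kkt},
\[
R(\hat v)-R(v^\circ)\le\nabla R(\hat v)\cdot(\hat v-v^\circ)\le2\Gamma_n+\lambda(1+\max_ib_i).
\]
The left side equals $\frac12(\|f_{\hat v}(\bZ)-\eta\|^2-\alpha^2)$. Jensen's inequality gives $\|h\|\le\|f_{\hat v}(\bZ)-\eta\|$, and replacing $\bZ$ by $\hat\bZ$ changes the squared error by at most $2\Gamma_n$.

(ii) Let $v\neq v'$ be probability vectors and $x=v-v'$. At an interior point $s$ of the segment joining them, $s_i>0$ whenever $x_i\ne0$. The second derivative of $\Phi$ along the segment is
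\[
(\nu-1)\sum_{i:x_i\ne0}x_i^2s_i^{\nu-2}\ge(\nu-1)\frac{\|x\|_1^2}{\sum_is_i^{2-\nu}}\ge\frac{\|x\|_1^2}{e\log N},
\]
because $\sum_is_i^{2-\nu}\le N^{\nu-1}=e$. Let $v^\star$ minimize $R(v)+\lambda\Phi(v)-\lambda b\cdot v$ on the simplex. Adding its optimality condition to \eqref{eq:kkt} and using the monotonicity of $\nabla R$, we get
\[
\frac{\lambda\|\hat v-v^\star\|_1^2}{e\log N}\le\big(\nabla R(v^\star)-\nabla\hat R(\hat v)\big)\cdot(\hat v-v^\star)\le\Gamma_n\|\hat v-v^\star\|_1 .
\]

(iii) By \eqref{eq:kkt}, if $\hat v_i>0$, the $i$-th partial derivative of the objective is the smallest one. Since $-\partial_iR(\hat v)=\ip h{g_i}$, the claim follows from \eqref{eq:dev} and $0\le\partial_i\Phi\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
\emph{Step 1: a test function.} Let $\varphi(x)=e^{2x}/4$ for $x<0$, and $\varphi(x)=-1/2$ for $x\ge0$. Since $y-3y^2\le-2$ for $y\ge1$,
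\begin{equation}\label{eq:phi1}
\varphi(x)\ge\tfrac14\big(e^{2x}-3e^{4x}\big)\qquad\text{for all }x\in\mathbb R.
\end{equation}
We also have
\begin{equation}\label{eq:phi2}
\E\,e^{\varphi(t+b_i)}\le1\qquad\text{for all }t\in\mathbb R.
\end{equation}
This is clear for $t\ge0$. For $t<0$, the inequality $e^{y/4}-1\le(e^{1/4}-1)y$ on $[0,1]$ gives
\begin{align*}
\E\,e^{\varphi(t+b_i)}-1&=e^t\Big[\int_t^0\big(e^{\varphi(x)}-1\big)e^{-x}\,dx-\big(1-e^{-1/2}\big)\Big]\\
&\le e^t\big[e^{1/4}+e^{-1/2}-2\big]<0 .
\end{align*}

\emph{Step 2: the good event.} A \emph{code} is a tuple $\omega=(m,\tau,z_1,y_1,\dots,z_m,y_m)$, with integers $m\ge1$, $\tau$ and $y_l$, and points $z_l\in\mathcal Z$. It defines
\[
t_i(\omega)=\frac1{6\sqrt m}\sum_{l=1}^my_l\,g_i(z_l)-\tau .
\]
Let $\varrho(y)=2^{-|y|}/3$, a probability on $\mathbb Z$, and give the codes the prior
\[
\pi(\omega)=2^{-m}\varrho(\tau)\prod_{l=1}^mQ(z_l)\varrho(y_l).
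\]
Put $F(\omega)=\sum_i\varphi(t_i(\omega)+b_i)$. By independence and \eqref{eq:phi2}, the mean of $\E_\pi e^F$ over $b$ is at most one. Markov's inequality gives $\E_\pi e^F\le N$ with probability at least $1-1/N$. A union bound gives $\max_ib_i\le2\log N$ with probability at least $1-1/N$. Fix $b$ with both properties. Every law $\pi'$ on codes then satisfies
\begin{equation}\label{eq:pacbayes}
\E_{\pi'}F\le\KL(\pi'\|\pi)+\log N .
\end{equation}

\emph{Step 3: encoding a residual.} Given $P$, $h$ and $\lambda$, set
\[
m=\Big\lceil36\Big(\frac1\lambda+\frac{\E_Ph^2}{\lambda^2}\Big)\Big\rceil,\qquad
B=\frac{\lambda\sqrt m}6\ge\sqrt{\E_Ph^2},\qquad
\tau=\big\lceil\max_iu_i\big\rceil+2 .
\]
Under $\pi'$, keep $m$ and $\tau$ fixed and draw the pairs $(z_l,y_l)$ independently, with $z_l\sim P$ and with $y_l$ an unbiased rounding of $h(z_l)/B$ to an adjacent integer. Then
\[
\E|y_l|=\E_P|h|/B\le1,\qquad\E y_l^2\le\tfrac54,\qquad|y_l|\le1+1/B .
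\]
The chain rule gives
\begin{align}
\KL(\pi'\|\pi)&\le m\log2+\log3+|\tau|\log2+m\big(\KL(P\|Q)+\log6\big)\nonumber\\
&\le m\big(\KL(P\|Q)+3\big)+2\log N+1/\lambda+4,\label{eq:kl}
\end{align}
where we used $|\tau|\le2\log N+1/\lambda+3$.

\emph{Step 4: counting.} We have $t_i(\omega)+b_i=x_i+\zeta_i$, where $x_i=u_i-\tau\le-2$ and $\zeta_i$ is the centered sum of the $m$ independent terms $y_lg_i(z_l)/(6\sqrt m)$. Since $m\ge36/\lambda\ge36$, each term is at most $1/(6\sqrt m)+1/(\lambda m)\le1/18$ in absolute value. The variance of $\zeta_i$ is at most $5/144$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ therefore yields $\E e^{4\zeta_i}\le e^{5/9}<2$, while $\E e^{2\zeta_i}\ge1$ by Jensen's inequality. By \eqref{eq:phi1},
\[
\E_{\pi'}\varphi(x_i+\zeta_i)\ge\tfrac14\big(e^{2x_i}-6e^{4x_i}\big)\ge\tfrac18e^{2x_i}.
\]
Every index thus makes a nonnegative contribution to $\E_{\pi'}F$. An index with $u_i\ge\max_{i'}u_{i'}-2$ has $x_i\ge-5$ and contributes at least $e^{-10}/8$. Inequalities \eqref{eq:pacbayes} and \eqref{eq:kl} complete the proof.
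\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose that there are $M\ge1$ such characters. Let $g$ be their average, after multiplying each by a complex number of modulus one that makes $\E_P[h\,\mathsf e_{\mathbf a}]$ positive. Then $|g|\le1$ and $\E_P[hg]\ge\tau$, so
\begin{equation}\label{eq:cs}
\frac{\tau^2}{\E_P|h|^2}\le\E_P|g|^2\le\E_P|g|^{2/t}.
\end{equation}
The function $G=\sqrt M\,g$ has degree $t$ and norm one in $L^2(U)$. Hypercontractivity on finite product spaces states that $\|G\|_{L^s(U)}\le(qs)^{t/2}\|G\|_{L^2(U)}$ for functions of degree at most $t$ and all $s\ge2$ \citep[Chapter~10]{odonnell}. The complex case follows by applying the real case to the real and imaginary parts. Hence $\E_U|G|^{2l/t}\le(2ql)^l$ for every integer $l\ge1$. Summing the exponential series, with $l^l\le e^l\,l!$, gives
\[
\E_U\exp\big(|G|^{2/t}/(4eq)\big)\le2 .
\]
By the Donsker--Varadhan inequality, $M^{1/t}\,\E_P|g|^{2/t}\le4eq\,(\KL(P\|U)+\log2)$. We conclude with \eqref{eq:cs}.
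\end{proof}

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

\paragraph{Upper bound.}
With depth priorities, the program \eqref{eq:program} treats the variables symmetrically and has a unique minimizer. The truncated algorithm in the proof of Theorem~\ref{thm:main}(b) is therefore symmetric. Its length is at most $C\min\{p^d,K^d\}$, and $K\le2r/\eps$ when $A^2\le\eps$.

\paragraph{Lower bound.}
We use the notation of Appendix~\ref{app:lower}. Let
\[
\vartheta=\frac{4^{d+2}\eps}{\sigma^2}\le\frac1d,\qquad m=\Big\lfloor\min\Big\{\frac pd,\frac r{d\vartheta}\Big\}\Big\rfloor\ge1 .
\]
Choose disjoint groups of variables $J_1,\dots,J_d$ of size $m$, independent uniform signs $W_1,\dots,W_d$, and an independent event $\Omega$ of probability $\vartheta$. On $\Omega$, set $\xi_j=W_l$ for all $j\in J_l$. All other signs, and all signs outside $\Omega$, are independent and uniform. By convexity, $\KL(\xi)\le\vartheta dm\log2\le r$. Let
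\[
\mu=\eta=f=\prod_{l=1}^d\Big(\frac1m\sum_{j\in J_l}\one\{X^{(j)}\ge0\}\Big).
\]
This is an average of $m^d$ rules, so the distribution belongs to $\mathcal M(r,0)$.

Consider a symmetric algorithm of length $k\le\sigma m^d/2$ that satisfies \eqref{eq:goal}. Let $I$ be the set of paths with exactly one variable in each group. The distribution is invariant under permutations within the groups. Each of the $m^d$ corresponding sets of variables thus occurs among the returned rules with the same probability, which is at most $k/m^d\le\sigma/2$. By Lemma~\ref{lem:rare}, $\E\hat w(I)\le1-\sigma/2$.

Let $W=\prod_lW_l$, and condition the test observation on $\Omega$. The inner product of $W$ with $\eta$ is then $2^{-d}$. By \eqref{eq:box}, its inner product with a rule in $I$ is at most $2^{-d}$. Its inner product with any other rule is zero, because such a rule misses one of the groups. Therefore
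\[
\mathcal E=\E\|\hat\eta-\eta\|^2\ge\vartheta\,4^{-d}\,\E\big(1-\hat w(I)\big)^2\ge\vartheta\,4^{-d}\,\frac{\sigma^2}4=4\eps,
\]
a contradiction. Hence $k_n^{\rm sym}>\sigma m^d/2\ge c\min\{p,r/\eps\}^d$. \qed

\paragraph{Positive densities.}
\citet{sirus} assume that $\bX$ has a strictly positive density whose marginals are continuous, bounded and strictly positive. Our lower bounds persist if \eqref{eq:goal} is required only for such distributions. Take the final hard distribution in any of the proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:sym}. Mix it, with weight $\zeta>0$, with the law in which the inputs are independent standard normal variables and $\P(Y=1\mid\bX)=f$. The mixture has a positive density and standard normal marginals, and neither $\TC$ nor $\|f-\mu\|$ increases. The requirement \eqref{eq:goal} therefore holds for it. As $\zeta\to0$ with $n$ fixed, the law of the two samples and of the test observation converges in total variation. Hence $\E\hat S_n\ge\sigma$ and $\E\|\hat\eta-Y\|^2-\|f-Y\|^2\le\eps$ hold for the hard distribution itself. The last difference equals $\E\|\hat\eta-\mu\|^2-\|f-\mu\|^2$, and these two inequalities are all that the proofs use.

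\end{document}
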